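# Sharp limits on tests of the structural interpretation of a normal latent factor model

Claude

*Autonomous unpublished manuscript*

**Summary**. VanderWeele and Vansteelandt (2022) showed that if outcomes are related to a set of indicators only through a univariate latent variable, then mean differences in the indicators must be proportional to the loadings. We ask how much more could be detected by a test that uses the entire joint distribution. We consider the normal one-factor model with independent errors and reliability $\omega$. The binary outcomes are generated, conditionally independently, by logistic regressions on the indicators, with bounded intercepts and with small slopes, at most $b$, on the factor score. When proportionality holds, there is a sharp threshold. If the information that the outcomes carry about the score stays below $\omega/(1-\omega)$, every test needs a sample size exponential in $1/b^2$. If it stays above, a bounded sample suffices. A single outcome that is logistic in the score is never structural, and we find the exact exponent: the optimal sample size is $\exp[\{\Gamma+o(1)\}/b^2]$ as $b\to0$, for an explicit function $\Gamma$ of the reliability and the intercept. Below the threshold, and short of exponential sample sizes, the departure from proportionality thus determines, up to constants, what any test can achieve.

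## 1. Introduction

A one-factor model may describe a set of indicators perfectly even though the indicators themselves, and not the latent variable, affect later outcomes. VanderWeele and Vansteelandt (2022) call the model *structural* when every other variable is independent of the indicators given the latent. They derive proportionality constraints on conditional means from this assumption, and construct tests of those constraints. They also suggest that a failure to reject across many outcomes could be regarded as support for the structural interpretation.

Conditional independence restricts far more than means, so there appears to be much room for improvement. One could use variances, higher moments, or the whole likelihood, and one could analyze many outcomes jointly. Such improvements would seem to be needed in a very ordinary situation. Suppose that the indicators cause a binary outcome through a logistic regression on the factor score, which for parallel items is the usual sum score. The proportionality constraints then hold exactly, although in the normal model the structural interpretation is false.

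In this paper we determine how much room there is, for the normal model with independent errors. We first show that any categorical variable that depends on the factor score smoothly, and not too informatively, is exponentially close to being structural. We then show that, for weak logistic outcomes, the information threshold in this result is exact. Lastly, for one logistic outcome, we obtain matching upper and lower bounds on the exponent of the required sample size.

Exact equivalences between latent variable models and their competitors have a long history (MacCallum et al., 1993; van Bork et al., 2021), and Cui and Xu (2026) give recent non-identification results for flexible latent distributions. Our concern is with models that are distinguishable, and with the cost of distinguishing them. The closest earlier result comes from the study of measurement error. Stefanski (1989) showed that the logistic function of a normal mean has no unbiased estimator, because it has complex poles. This is what makes the alternative above non-structural, and Theorem 3 is a sharp quantitative counterpart of that observation.

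Several of our tools are also borrowed. Inverting a normal convolution by adding imaginary noise goes back to Stefanski (1989) and Stefanski and Cook (1995). The Hermite basis we use is that of Zhu et al. (1998), and related bases give lower bounds for normal mixtures (Kim, 2014; Polyanskiy and Wu, 2021). To our knowledge, neither the exponential side of the threshold nor the exact exponent has been obtained before.

## 2. The Normal Latent Factor Model and the Sample Size Needed for Rejection

Consider $d\ge3$ indicators $X=(X_1,\ldots,X_d)$ with

$$X_i=\mu_i+\lambda_i\eta+\varepsilon_i, \tag{1}$$

where $\eta\sim N(0,1)$ and the errors $\varepsilon_i\sim N(0,\psi_i)$ are mutually independent, $\lambda_i\neq0$ and $\psi_i>0$. Let

$$\kappa=\sum_i\frac{\lambda_i^2}{\psi_i},\qquad \omega=\frac{\kappa}{1+\kappa},\qquad S=\frac{1}{\sqrt{\kappa(1+\kappa)}}\sum_i\frac{\lambda_i(X_i-\mu_i)}{\psi_i}.$$

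The standardized factor score $S$ has reliability $\omega$. That is, $S=\sqrt\omega\,\eta+\bar\varepsilon$, where $\bar\varepsilon\sim N(0,1-\omega)$ is independent of $\eta$. The residual $X-\mu-\lambda S/\sqrt\omega$ is a one-to-one linear function of a standard normal vector $V$ of dimension $d-1$, and $V$ is independent of $(S,\eta)$.

Let $Z$ take finitely many values. The model is structural for $Z$ if $Z$ is independent of $X$ given $\eta$. Two implications are known. The first is the proportionality of VanderWeele and Vansteelandt (2022):

$$\{E(X_i|Z=z)-E(X_i|Z=z^*)\}/\lambda_i\quad\text{does not depend on } i. \tag{2}$$

The second is the classical attenuation bound (Lord and Novick, 1968). Since $Z$ cannot predict $\bar\varepsilon$,

$$E\{S-f(Z)\}^2\ge1-\omega\quad\text{for every function } f. \tag{3}$$

The full restriction is much stronger. Given $X$, the variable $\eta/\sqrt\omega$ is $N(S,1/\kappa)$. Write $Kh(s)=E\,h(s+W)$, with $W\sim N(0,1/\kappa)$. The distribution of $(X,Z)$ is then structural exactly when

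$$P(Z=z|X)=Kh_z(S)\quad\text{for some functions } h_z\ge0 \text{ with } \textstyle\sum_z h_z=1. \tag{4}$$

Let $P$ be a distribution of $(X,Z)$ under which $X$ follows (1). Let $\mathcal S$ be the set of all structural distributions of the form (1), with any parameter values. We define $N(P)$ as the smallest number of independent observations for which some test has level $0.05$ over $\mathcal S$ and power at least $0.8$ at $P$.

This definition is generous to the investigator, who may tailor the test to $P$ and may rely on normality and independent errors. Lower bounds on $N(P)$ therefore also apply to every test that is valid under weaker assumptions.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\mathcal S_0$ be the members of $\mathcal S$ with the same $(\mu,\lambda,\psi)$ as $P$, and let $D(P)=\inf_{Q\in\mathcal S_0}H(P,Q)$. All proofs are in the Appendix.

*Lemma 1*. There is a constant $C$, depending only on $(\lambda,\psi)$, such that $9/\{16D(P)^2\}\le N(P)\le C/D(P)^2$.

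## 3. Limits on Tests to Reject the Structural Latent Factor Model

### 3.1 Variables that depend smoothly on the factor score

If $Z$ depends on $X$ only through $S$, then $E(X|Z)=\mu+\lambda E(S|Z)/\sqrt\omega$, so (2) holds. Our first result gives conditions under which all the other restrictions in (4) very nearly hold too.

*Theorem 1*. Suppose that $X$ follows (1) and that $P(Z=z|X)=\exp\{\ell_z(S)\}$. Suppose that, for some $A>0$ and $\delta\in(0,1)$, each $\ell_z$ extends analytically to the complex disc $|s|<A$ and satisfies $|\ell_z''|\le(1-\delta)\kappa$ there. Then

$$N(P)\ge c\exp(cA^2),$$

where $c>0$ depends only on $\delta$ and $\kappa$.

The quantity $-\ell_z''$ is the observed information in $Z$ about the score, and $\kappa=\omega/(1-\omega)$ is the information in the indicators about the latent. The bound does not depend on the number of values of $Z$, so $Z$ may be a long vector of outcomes.

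### 3.2 A threshold for the joint analysis of many outcomes

Let $\Lambda(u)=1/(1+e^{-u})$. Suppose that $Z=(Y_1,\ldots,Y_k)$, where the outcomes are independent given $X$ and each follows a logistic regression on the indicators. Any such regression can be written as

$$P(Y_j=1|X)=\Lambda(a_j+b_jS+\gamma_j'V). \tag{5}$$

With $p_j=\Lambda(a_j)$, define

$$\Delta^2=\sum_j|\gamma_j|^2,\qquad I=\sum_jp_j(1-p_j)b_j^2,\qquad b=\max_j|b_j|.$$

Normal integration by parts gives $E(VY_j)=\gamma_jE\Lambda'(a_j+b_jS+\gamma_j'V)$. Hence (2) holds if and only if $\Delta=0$, and $\Delta$ measures the departure from it. Let $P^\circ$ be the distribution obtained by setting every $\gamma_j$ to zero.

*Theorem 2*. Suppose that (1) and (5) hold, with $|a_j|\le a_0$ and $b_j^2+|\gamma_j|^2\le1$ for all $j$, and let $\delta\in(0,1)$. There are positive constants $c$, $C$ and $b_0$, depending on $(\lambda,\psi,a_0,\delta)$ but not on $k$, such that:

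1) $N(P)$ lies between $c$ and $C$ times $\min\{1+\Delta^{-2},\,N(P^\circ)\}$;
2) if $I\le(1-\delta)\kappa$, then $N(P^\circ)\ge c\exp(c/b^2)$;
3) if $I\ge(1+\delta)\kappa$ and $b\le b_0$, then $N(P^\circ)\le C$.

Below the threshold, the best possible sample size is thus of order $1+\Delta^{-2}$, unless that quantity is already exponential in $1/b^2$. Above the threshold, the proof shows that (3) is violated. Away from the threshold, the two elementary implications (2) and (3) therefore account for all rejections that are possible short of exponential sample sizes.

For a few outcomes there is a simpler bound with no unspecified constants.

*Proposition 1*. Under (1) and (5), with $\Delta=0$ and any intercepts and slopes, $P$ is within total variation distance $\epsilon=\exp[-\pi^2\kappa/\{8(\sum_j|b_j|)^2\}]$ of $\mathcal S_0$. Consequently $N(P)\ge3/(4\epsilon)$.

With a probit link, the exponential regime separates exact equivalence from easy rejection.

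*Proposition 2*. Suppose that (1) holds and that $Y_1,\ldots,Y_k$ are independent given $X$, with $P(Y_j=1|X)=\Phi(bS)$. Then $N(P)=\infty$ if and only if $kb^2\le\kappa$. If $b\to0$ and $kb^2/\kappa\to\tau$, then $N(P)\ge c\exp(c/b^2)$ for some $c>0$ when $\tau<\pi/2$, and $N(P)$ is eventually bounded when $\tau>\pi/2$.

### 3.3 The exact exponent for a single outcome

Define $\xi>0$ by $\cosh2\xi=1/\omega$, and let $q=\coth\xi=\sqrt{1+2\kappa}$.

*Theorem 3*. Suppose that (1) holds and that $P(Y=1|X)=\Lambda(a+bS)$, with $a$ and the parameters of (1) fixed. Then, as $b\downarrow0$,

$$b^2\log N(P)\to\Gamma(\omega,a)=\frac{\xi}{2}\min_{0<v<\xi}\frac{\pi^2(q\coth v-1)+a^2(1-q\tanh v)}{\xi-v}.$$

The exponent depends on the measurement model only through its reliability. For example, $\Gamma(0.5,0)\approx43.7$ and $\Gamma(0.87,0)\approx269$.

Combining Theorems 2 and 3 covers a general logistic regression on the indicators, with fixed intercept and small coefficients. The optimal sample size is of order

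$$\min\left(\Delta^{-2},\ \exp\left[\{\Gamma(\omega,a)+o(1)\}/b^2\right]\right).$$

The first term is the order at which sample means reveal a departure from (2). The second term is the whole gain available from the rest of the distribution.

## 4. Example: A Five-Item Scale and Mortality

VanderWeele and Vansteelandt (2022) examine a five-item life satisfaction scale in a cohort of about 13,000. The mortality risk ratio between the extreme tertiles of the scale is 0.74. For a normal score, this corresponds to a log odds ratio of roughly 0.15 in magnitude per standard deviation. Consider a hypothetical population with an effect of this size, in which (1) holds with standardized loadings 0.84, 0.77, 0.83, 0.72 and 0.61. Then $\kappa=7.74$ and $\omega=0.886$, while the sum score has reliability $\omega_{\rm sum}=0.870$.

Suppose first that mortality is caused by the indicators through a logistic regression on the factor score. The structural interpretation is then false. By Proposition 1, however, any test needs more than $10^{184}$ participants to reject it with power 0.8.

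Suppose instead that the regression is on the sum score. Its squared correlation with $S$ is $\omega_{\rm sum}/\omega$, so $\Delta^2=0.15^2(1-\omega_{\rm sum}/\omega)\approx0.00039$. Lemma 1 and inequality (A2) give $N(P)\ge9/\{\Delta+4D(P^\circ)\}^2$, and $D(P^\circ)$ is negligible by Proposition 1. Any test thus needs more than 22,000 participants.

Finally, for outcomes with prevalence one half and slope 0.15, the threshold $I=\kappa$ is reached only at about 1,400 conditionally independent outcomes.

None of this casts doubt on the rejection reported for the actual scale, which rested on an observed departure from (2). The calculations concern what could have been concluded had that departure been absent.

## 5. Implications and Conclusions

First, in the setting studied here, little is lost by restricting attention to means. For one outcome with a weak logistic dependence on normal indicators, no use of higher moments or of the likelihood improves the order of the sample size until that size is exponential.

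Second, non-rejection across many outcomes needs careful interpretation. It can support the claim that the indicators act through one weighted score. It says very little about whether that score or the latent variable is the cause, unless the outcomes are jointly informative enough to violate (3). When many outcomes are available, (3) is worth checking alongside (2).

Third, the assumptions matter in different ways. Independence of the errors works in the investigator's favor. If arbitrary error covariances are allowed and $\Delta=0$, then $S$ can itself serve as a structural latent variable, and no test has power above its level. Normality of the true distribution, on the other hand, is used throughout our proofs, and with non-normal errors higher moments may be more useful. We have also not determined the exact exponent for several outcomes, or the behavior at the threshold itself.

**Appendix**

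Constants $c$ and $C$ may change from line to line. Let $W$ and $W'$ be independent $N(0,1/\kappa)$ variables. The distribution of $W+iW'$ is invariant under rotation, and $P(|W+iW'|>R)=e^{-\kappa R^2/2}$. If $G$ is analytic on the closed disc of radius $R$ about $s$, the mean value property gives

$$E\{G(s+W+iW')\mid |W+iW'|\le R\}=G(s). \tag{A1}$$

Letting $R\to\infty$ gives an *inversion formula*. If $G$ is entire and $|G(x+iy)|\le Ce^{\kappa'y^2/2}$ for some $\kappa'<\kappa$, then $u(x)=E\,G(x+iW')$ satisfies $Ku=G$. In the other direction, if $0\le h\le1$, then $Kh$ is entire and $|Kh(x+iy)|\le e^{\kappa y^2/2}$.

*Proof of Lemma 1.* Write $D=D(P)$. A test with the stated level and power forces the total variation distance between $P^N$ and $Q^N$ to be at least $3/4$ for each $Q\in\mathcal S_0$. The square of this distance is at most $1-\{1-H^2(P,Q)/2\}^{2N}\le NH^2(P,Q)$. This gives the lower bound.

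For the upper bound we use the following theorem (Birgé, 1984; Le Cam, 1986, Chapter 16). If a dominated convex set of distributions is at Hellinger distance at least $r$ from $P$, then some test between $P$ and that set has both error probabilities at most $e^{-Nr^2/2}$.

Let $\mathcal C$ be the set of distributions that have a density and lie within $D/2$ of $\mathcal S_0$. It is convex, because $\mathcal S_0$ is convex and $H^2$ is jointly convex. For $N\ge C/D^2$ there is therefore a test of $\mathcal C$ against $P$ with both errors at most 0.05.

Consider $Q\in\mathcal S$ whose mean and covariance matrix for $X$ are within $2c_1D$ of those of $P$. We have $\lambda_1^2=\sigma_{12}\sigma_{13}/\sigma_{23}$ and $\lambda_i=\sigma_{1i}/\lambda_1$ for $i\ne1$. For small $c_1$, the parameters of $Q$ are thus within $Cc_1D$ of those of $P$, up to the sign of $\eta$. The two normal distributions of $(\eta,X)$ are then within Hellinger distance $D/2$. Generating $Z$ from $\eta$ in the same way under both does not increase this distance, so $Q\in\mathcal C$.

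Now reject when the test of $\mathcal C$ rejects and the sample mean and covariance matrix are within $c_1D$ of those of $P$. Under any normal distribution with covariance matrix $\Sigma$, the error in these sample moments is at most $C(1+\|\Sigma\|)/\sqrt N$ with probability at least 0.95. For $N\ge C/D^2$, the moment condition therefore has probability at least 0.95 under $P$. It has probability at most 0.05 under any $Q\in\mathcal S$ whose moments are more than $2c_1D$ from those of $P$. The combined test has level 0.05 and power at least 0.9. This completes the proof.

*Proof of Theorem 1.* We may assume that $A$ is large. Put $g_z=e^{\ell_z}$, $R=A/5$ and $\epsilon=e^{-\delta\kappa R^2/2}$. For $|x|\le2R$ define

$$u_z(x)=E\{g_z(x+iW');\,|W'|\le R\},$$

and set $u_z(x)=0$ otherwise. These functions are real. Since $\sum_zg_z=1$ on the disc, $\sum_zu_z(x)=P(|W'|\le R)\ge1-\epsilon$ for $|x|\le2R$.

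We first show that $Ku_z$ is close to $g_z$. Since $\ell_z'$ is real on the real axis, Taylor's theorem gives $|g_z(x+iy)|\le g_z(x)e^{(1-\delta)\kappa y^2/2}$. For real $|s|\le R$, the disc of radius $R$ about $s$ lies in the rectangle $|x|\le2R$, $|y|\le R$. Using (A1) on that disc and the preceding bound outside it, we obtain

$$\sum_z|Ku_z(s)-g_z(s)|\le\epsilon+\frac{\kappa}{2\pi}\iint_{w^2+y^2>R^2}e^{-\delta\kappa(w^2+y^2)/2}\,dw\,dy=(1+\delta^{-1})\epsilon.$$

We next show that $u_z$ is nearly non-negative. Fix $z$ and $|x|\le2R$, and let $f(s)=\ell_z(s)+\kappa(s-x)^2/2$, so that

$$u_z(x)=\sqrt{\kappa/2\pi}\int_{-R}^Re^{f(x+iy)}\,dy.$$

On the square $|\mathrm{Re}\,s-x|\le R$, $|\mathrm{Im}\,s|\le R$, we have $\mathrm{Re}f''\ge\delta\kappa$ and $|f''|\le2\kappa$. Cauchy's estimate also gives $|f'''|\le\kappa/R$ there. In particular, $\mathrm{Re}f(w+iy)\le f(w)-\delta\kappa y^2/2$ for real $w$.

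Let $w^*$ minimize the convex function $f$ on $[x-R,x+R]$, and move the path of integration to the vertical segment through $w^*$. Between $x$ and $w^*$ we have $f\le f(x)=\ell_z(x)$. The two horizontal segments therefore contribute at most $2R\epsilon g_z(x)$ in absolute value. For the vertical segment there are two cases.

If $w^*$ is an endpoint, strong convexity gives $f(w^*)\le f(x)-\delta\kappa R^2/2$. The vertical segment then also contributes at most $2R\epsilon g_z(x)$.

Otherwise $f'(w^*)=0$, and $f(w^*+iy)-f(w^*)$ differs from $-f''(w^*)y^2/2$ by at most $\kappa|y|^3/(6R)$. Both expressions have real part at most $-\delta\kappa y^2/2$. The vertical integral, which is real, is thus at least

$$e^{f(w^*)}\left\{\int_{-R}^Re^{-\kappa y^2}dy-\frac{\kappa}{6R}\int_{-\infty}^\infty|y|^3e^{-\delta\kappa y^2/2}dy\right\},$$

and this is positive for large $R$.

In both cases $u_z(x)\ge-CR\epsilon g_z(x)$, so the negative parts of the $u_z(x)$ sum to at most $CR\epsilon$. Let $h_z=u_z^+/\sum_{z'}u_{z'}^+$ for $|x|\le2R$, and let $(h_z)$ be any fixed probability vector elsewhere. Then $\sum_z|h_z-u_z|$ is at most $CR\epsilon$ for $|x|\le2R$ and equals 1 elsewhere. Hence $\sum_z|Kh_z(s)-g_z(s)|\le CR\epsilon$ for $|s|\le R$. Since $H^2$ is bounded by the $L^1$ distance,

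$$D(P)^2\le CR\epsilon+2e^{-R^2/2}.$$

Lemma 1 completes the proof.

*Proof of Theorem 2.* For part 1, the derivative of the vector $(\sqrt\Lambda,\sqrt{1-\Lambda})$ has length at most $1/4$. Also, $H^2$ is subadditive over the conditionally independent outcomes. Thus

$$|D(P)-D(P^\circ)|\le H(P,P^\circ)\le\Delta/4. \tag{A2}$$

Suppose that $\Delta>0$. Rotate $V$ so that $\Delta_1^2=\sum_j\gamma_{j1}^2\ge\Delta^2/(d-1)$, and let

$$T=\Delta_1^{-1}\sum_j\gamma_{j1}\{Y_j-\Lambda(a_j+b_jS)\}.$$

Integration by parts gives

$$E_P(V_1T)=\Delta_1^{-1}\sum_j\gamma_{j1}^2\,E\Lambda'(a_j+b_jS+\gamma_j'V)\ge c\Delta.$$

Moreover, $E_P(T^2|X)\le1/4+\sum_j(\gamma_j'V)^2/16$.

Let $P'$ be the product of the distributions of $V$ and of $(S,Z)$ under $P$. Then $V_1T$ has mean zero under $P'$, and has $L^2$ norm at most $C(1+\Delta)$ under both $P$ and $P'$. The Cauchy–Schwarz inequality gives $H(P,P')\ge c\Delta/(1+\Delta)$.

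Under any $Q\in\mathcal S_0$, $V$ is standard normal and independent of $(S,Z)$. Hence $H(P',Q)\le H(P,Q)$, and so $H(P,P')\le2H(P,Q)$. It follows that $D(P)\ge c\min(\Delta,1)$. With (A2), this shows that $D(P)$ is within constant factors of $\min(\Delta,1)+D(P^\circ)$. Lemma 1 now gives part 1.

For part 2, note that $|(\log\Lambda')'(u)|=|\tanh(u/2)|\le1$ when $|\mathrm{Im}\,u|\le\pi/2$. In that strip we therefore have $|\Lambda'(a_j+u)|\le e^{|u|}p_j(1-p_j)$. Under $P^\circ$, $\ell_z''(s)=-\sum_jb_j^2\Lambda'(a_j+b_js)$. On the disc of radius $A=\delta/(2b)$,

$$|\ell_z''|\le e^{\delta/2}I\le(1-\delta/2)\kappa,$$

and Theorem 1 applies.

For part 3, discarding outcomes cannot increase $D(P^\circ)$, so we may assume that $I\le(1+\delta)\kappa+1$. Let $f(Z)=\sum_jb_j(Y_j-p_j)/(1+I)$. Under $P^\circ$, the same bound on $(\log\Lambda')'$ gives

$$E\{f(Z)|S\}=\frac{IS}{1+I}+O(bS^2e^{b|S|}),\qquad Var\{f(Z)|S\}\le\frac{Ie^{b|S|}}{(1+I)^2}.$$

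Since $1-\omega=1/(1+\kappa)$, for small $b$ we obtain

$$E\{S-f(Z)\}^2\le\frac1{1+I}+Cb\le1-\omega-c.$$

The mean of $\cos[t\{S-f(Z)\}]$ under $P^\circ$ is thus at least $1-t^2(1-\omega-c)/2$. Under any $Q\in\mathcal S_0$ it is at most $e^{-t^2(1-\omega)/2}$, because $\bar\varepsilon$ is independent of $(\eta,Z)$. For a small fixed $t$ these bounds are separated by a positive constant. Hence $D(P^\circ)\ge c$, and Lemma 1 completes the proof.

*Proof of Proposition 1.* Let $R=\pi/(2\sum_j|b_j|)$. The function $g_z(s)=P(Z=z|S=s)$ is a product of factors $\Lambda\{\pm(a_j+b_js)\}$. When $|\mathrm{Im}\,s|\le R$, the $j$th factor is analytic and has argument at most $|b_j|R$ in absolute value. The numbers $\mathrm{Re}\,g_z(s)$ therefore form a probability vector. Take

$$h_z(x)=E\{\mathrm{Re}\,g_z(x+iW')\mid|W'|\le R\}.$$

By (A1), $(Kh_z(s))$ is a mixture of $(g_z(s))$ and another probability vector, with weight at most $e^{-\kappa R^2/2}=\epsilon$ on the latter. The power of a test can thus exceed its level by at most $N\epsilon$. This completes the proof.

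*Proof of Proposition 2.* If $kb^2\le\kappa$, let $\zeta$ be a centered normal vector, independent of $(\eta,X)$, with covariance matrix $\mathrm{Id}_k-(b^2/\kappa)\mathbf 1\mathbf 1'$. Let $Y_j$ indicate that $b\eta/\sqrt\omega+\zeta_j>0$. Given $X$, these $k$ sums are independent $N(bS,1)$ variables, so $P$ is structural.

Conversely, if $N(P)=\infty$, then $D(P)=0$. Taking a weak-star limit in (4) gives $\Phi(bs)^k=Kh(s)$ for some $0\le h\le1$. Since $\log|\Phi(iby)|\sim b^2y^2/2$ as $y\to\infty$, the growth bound on $Kh$ forces $kb^2\le\kappa$.

As $(\log\Phi)''(0)=-2/\pi$, Theorem 1 applies with $A=c/b$ when $\tau<\pi/2$. When $\tau>\pi/2$, put $I=2kb^2/\pi$ and $f(Z)=b\sqrt{8/\pi}\sum_j(Y_j-1/2)/(1+I)$. Then $E\{S-f(Z)\}^2=1/(1+I)+o(1)$, and the cosine argument for part 3 of Theorem 2 applies. This completes the proof.

*Hermite functions used in the proof of Theorem 3.* Let $\phi$ be the standard normal density and $\|\cdot\|$ the norm of $L^2(\phi)$. With $He_n$ the monic Hermite polynomials for $\phi$, the functions

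$$e_n(s)=q^{1/4}(n!)^{-1/2}He_n(\sqrt q\,s)\,e^{-(q-1)s^2/4}$$

form an orthonormal basis of $L^2(\phi)$. Mehler's formula states that, for $0<\rho<1$ and complex $w,w'$,

$$\sum_n\frac{\rho^n}{n!}He_n(w)He_n(w')=\frac1{\sqrt{1-\rho^2}}\exp\left\{\frac{2\rho ww'-\rho^2(w^2+w'^2)}{2(1-\rho^2)}\right\}.$$

Substitution gives

$$\sum_ne^{-2n\xi}e_n(s)e_n(s')=Ce^{-\kappa(s-s')^2/4} \tag{A3}$$

and, for every $v>0$,

$$\sum_ne^{-2nv}|e_n(x+iy)|^2=\sqrt{\frac q{1-e^{-4v}}}\exp\left\{\frac{x^2(1-q\tanh v)+y^2(q\coth v-1)}2\right\}. \tag{A4}$$

The right side of (A3) is a multiple of the kernel of $K^2$, so $\int\{K(e_n\phi)\}^2dx=Ce^{-2n\xi}$. By the Cauchy–Schwarz inequality,

$$\left|\int(Ku)\,e_n\,\phi\,dx\right|\le Ce^{-n\xi}\left(\int|u|^2dx\right)^{1/2}. \tag{A5}$$

For $0<v\le\xi$ define

$$B(v)=\frac{a^2(1-q\tanh v)+\pi^2(q\coth v-1)}4,\qquad t(v)=-B'(v),\qquad J(v)=B(v)-(\xi-v)t(v).$$

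Here $t(v)=q(a^2/\cosh^2v+\pi^2/\sinh^2v)/4$ has a negative derivative, so $J'=-(\xi-v)t'>0$ on $(0,\xi)$. Also $J(0+)=-\infty$ and $J(\xi)>0$, so $J$ has a unique zero $v^*$. The derivative of $B(v)/(\xi-v)$ is $J(v)/(\xi-v)^2$. That ratio is therefore minimized at $v^*$, where it equals $t^*=t(v^*)$. Thus $\Gamma=2\xi t^*$, which is continuous in $\kappa$ by the implicit function theorem.

The function $g(s)=\Lambda(a+bs)$ has simple poles with residue $1/b$ at $s_j=\{-a+(2j+1)\pi i\}/b$, for integer $j$. Fix $v\in(0,\xi)$, and consider the probability distribution on $n$ proportional to $e^{-2nv}|e_n(s_0)|^2$. Differentiating the logarithm of (A4) in $v$ shows that it has mean $t(v)/b^2+O(1)$ and variance $O(b^{-2})$. By Chebyshev's inequality, some $n=t(v)/b^2+O(1/b)$ has probability at least $cb$.

For this $n$, let $F=e^{-n\xi}e_n$. Then

$$\|F\|=e^{-\{\xi t(v)+o(1)\}/b^2},\qquad|F(x+iy)|\le Ce^{\kappa y^2/2}, \tag{A6}$$

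where the second bound follows from (A4) at $v=\xi$. Moreover, uniformly in $j$,

$$|F(s_j)|\ge\exp\left[\{J(v)+(q-1)\pi^2j(j+1)+o(1)\}/b^2\right]. \tag{A7}$$

For $j=0$, this follows from the choice of $n$. For other $j$, the additional term comes from the Gaussian factor in $e_n$. The polynomial factor can only grow in modulus as $|\mathrm{Im}\,s|$ increases, because its zeros are real.

*Proof of Theorem 3, lower bound.* By Lemma 1, the theorem is equivalent to $b^2\log\{1/D(P)\}\to\xi t^*$.

Carry out the preceding construction with some $\kappa'<\kappa$ in place of $\kappa$. In this part of the proof, $\xi,t,J,v^*$ and $F$ refer to $\kappa'$, while $K$, $W$ and $W'$ still refer to $\kappa$. Take $v\in(v^*,\xi)$, so that $J(v)>0$. By (A7), $M=\sum_j|F(s_j)|^{-1}\to0$. The function

$$G(s)=g(s)-\sum_j\frac{F(s)}{b\,F(s_j)(s-s_j)}$$

is entire, since the poles cancel, and it is real on the real axis.

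Outside the unit discs about the poles, $|g|\le C/b$ and $|G-g|\le M|F|/b$. Applying the maximum principle inside those discs, we obtain everywhere

$$|G(x+iy)|\le Cb^{-1}e^{\kappa'(|y|+2)^2/2}. \tag{A8}$$

In the strip $|y|\le b^{-1/2}$ we have the better bounds $|G-g|\le M|F|$ and $|g(x+iy)-g(x)|\le Cb^{1/2}$. Hence the real function $u(x)=E\,G(x+iW')$ satisfies

$$\sup_x|u(x)-g(x)|\le C(b^{1/2}+M+b^{-1}e^{-c/b})\to0.$$

By the inversion formula, $Ku=G$.

Let $h$ be $u$ truncated to $[0,1]$, and fix a large $L$. On $|x|\le2L/b$, $g$ is bounded away from 0 and 1, so $h=u$ there for small $b$. Elsewhere $|h-u|\le1$. Thus $|Kh-G|\le e^{-\kappa L^2/(2b^2)}$ on $|s|\le L/b$.

On that interval, the squared Hellinger distance between Bernoulli distributions with means $g$ and $Kh$ is at most $C_L(g-Kh)^2$. Since $\|G-g\|\le M\|F\|$,

$$D(P)^2\le C_L\left(\|F\|^2+e^{-\kappa L^2/b^2}\right)+2e^{-L^2/(2b^2)}.$$

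For $L$ large enough, (A6) gives $\liminf b^2\log\{1/D(P)\}\ge\xi t(v)$. Letting $v\downarrow v^*$ and then $\kappa'\uparrow\kappa$ proves the lower bound.

*Proof of Theorem 3, upper bound.* All symbols now refer to $\kappa$ again. Suppose that $\limsup b^2\log\{1/D(P)\}>\xi t^*$. Choose $v<v^*$ so close to $v^*$ that this limit superior exceeds $\xi t(v)$ and that $J(v)+2(q-1)\pi^2>0$. Note that $t(v)>t^*$. Along a sequence $b\to0$ there are then functions $0\le h\le1$ with

$$\|Kh-g\|\le e^{-\xi t(v)/b^2}.$$

Separate the two poles nearest the real axis, $s_0$ and $s_{-1}=\bar s_0$, by setting

$$r(s)=\frac1{b(s-s_0)}+\frac1{b(s-\bar s_0)},\qquad G_1(s)=g(s)-r(s)-\sum_{j\ne0,-1}\frac{F(s)}{b\,F(s_j)(s-s_j)}.$$

By (A7), $\sum_{j\ne0,-1}|F(s_j)|^{-1}\to0$. As before, $G_1$ is entire and satisfies (A8) with $\kappa$ in place of $\kappa'$. Also $\|g-r-G_1\|\le\|F\|$ for small $b$. Now let

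$$\Theta(s)=(s-s_0)(s-\bar s_0)\left(\frac{\sin bs}{bs}\right)^3\{Kh(s)-G_1(s)-r(s)\}.$$

This function is entire. Since $bs_0=-a+\pi i$ is fixed and not real, the pole of $r$ gives

$$|\Theta(s_0)|=cb^{-2}. \tag{A9}$$

At $s=x+iy$, the factor preceding the braces has modulus at most $Cb^{-2}e^{3b|y|}/(1+b|x|)$. Consequently,

$$\|\Theta\|\le e^{-\{\xi t(v)+o(1)\}/b^2},\qquad|\Theta(x+iy)|\le\frac{Cb^{-3}e^{\kappa(|y|+2)^2/2+3|y|}}{1+b|x|}. \tag{A10}$$

We show that (A9) and (A10) are incompatible. Let tildes denote quantities computed from some $\tilde\kappa>\kappa$. By continuity, we can choose $\tilde\kappa$ and $t_1>\tilde t^*$ such that $\tilde\xi t_1<\xi t(v)$. The inversion formula and the second bound in (A10) give $\Theta=\tilde Ku$, with $(\int|u|^2dx)^{1/2}\le Cb^{-4}$.

Let $\theta_n$ be the coefficients of $\Theta$ in the basis $\tilde e_n$. Using the first bound in (A10) for $n\le t_1/b^2$, and (A5) for larger $n$, we obtain

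$$|\theta_n|\le Cb^{-4}\exp\{-\tilde\xi\max(n,t_1/b^2)\}.$$

By (A4) at $\tilde v^*<\tilde\xi$, the series $\sum_n\theta_n\tilde e_n$ converges locally uniformly in the complex plane. It therefore equals $\Theta$ everywhere. The same identity gives

$$|\tilde e_n(s_0)|\le C\exp\{n\tilde v^*+\tilde B(\tilde v^*)/b^2\}.$$

Summing the two geometric series, and using $\tilde B(\tilde v^*)=(\tilde\xi-\tilde v^*)\tilde t^*$, we find

$$|\Theta(s_0)|\le Cb^{-4}\exp\{-(\tilde\xi-\tilde v^*)(t_1-\tilde t^*)/b^2\}\to0.$$

This contradicts (A9) and completes the proof.
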